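# The Maximum Singularity Degree and Worst-Case Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sturm's error bound for a semidefinite system is governed by the shortest facial reduction (FR) sequence. The length of the longest one, the maximum singularity degree (MSD), has mainly served as an upper estimate. We show that it determines a worst-case error bound exactly.

Take a feasible linear or semidefinite system with MSD equal to $d$, and an even integer $p\ge2$. Among all cone-concave polynomial constraint maps of degree at most $p$ whose range contains the affine space of the system, the worst Hölder exponent on bounded sets is exactly $p^{-d}$. The same holds over every proper semialgebraic cone when $p$ is large enough. We also extend Sturm's bound to concave polynomial matrix inequalities, with an exponent that is sharp in the worst case. For Shor relaxations of quadratic equations with fixed Hessians, the largest singularity degree over all linear and constant terms equals the MSD of the Hessians, and the worst exponent is $2^{-\mathrm{MSD}}$. Finally, we prove that computing the largest singularity degree of a semidefinite system over all feasible right-hand sides is NP-hard.

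**Key Words:** semidefinite program, facial reduction, maximum singularity degree, error bound, Shor relaxation, polynomial matrix inequality

## 1 Introduction

Numerical algorithms return points that satisfy their constraints only approximately. An error bound with exponent $\gamma$ says that a residual $\varepsilon$ places such a point within $O(\varepsilon^\gamma)$ of a true solution. For a convex system with a strictly feasible point, one can take $\gamma=1$ on bounded sets [17]. Without such a point, the main tool is the *Facial Reduction Algorithm (FRA)* of Borwein and Wolkowicz [3]. For *semidefinite programming (SDP)*, Sturm [19] proved an error bound with exponent $2^{-\mathrm{SD}}$, where the *singularity degree* SD is the least number of FR steps. The relation between SD and the actual error is studied further in [16, 18].

Im and Wolkowicz [12] considered the largest possible number of FR steps, the *maximum singularity degree (MSD)*, and connected it experimentally with numerical difficulties in *linear programming (LP)*. Hu [9] characterized the longest FR sequences for LP and proved that computing MSD for SDP is NP-hard. Worst-case singularity degrees of relaxations of binary programs are studied in [10, 11], and MSD serves as an upper bound in [11].

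These works leave open what MSD measures. Sturm's bound already holds with the smaller number SD, and an LP has a Lipschitz error bound however large its MSD is. We show that MSD measures how badly a system can behave as part of a larger convex system. Added variables and curvature can force the FRA to take as many steps as the longest FR sequence of the original system, and they can never force more.

Our main results are the following. All error bounds are on bounded sets, with constants that depend on the data.

- **An exact worst-case exponent (Theorem 3.1).** Let an affine space $\mathcal L$ meet a proper cone $\mathcal K$, and let $p\ge 2$ be even. Consider the constraints $G(u)\in\mathcal K$, where $G$ is a $\mathcal K$-concave polynomial map of degree at most $p$ whose range contains $\mathcal L$. Their largest singularity degree is $d=\mathrm{MSD}(\mathcal L\cap\mathcal K)$. Their worst exponent is $p^{-d}$ for LP and SDP, and for every semialgebraic $\mathcal K$ once $p$ exceeds a threshold depending only on $\mathcal K$.
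- **Sturm's bound for concave polynomial matrix inequalities (Theorem 3.2).** A feasible inequality of order $n$ in $N$ variables has an error bound with exponent $1/(p_1\cdots p_s)$. Here $s\le\min\{N,n\}$, and the $p_j$ are the largest degrees of the diagonal entries, each counted as at least two.
- **A converse to Sturm's bound for every choice of Hessians (Theorem 4.1).** Fix the Hessians of a system of quadratic equations. Over all linear and constant terms for which the Shor relaxation is feasible, its largest SD is the MSD of the Hessians, and its worst exponent is $2^{-\mathrm{MSD}}$. We also determine the worst exponent when inequalities are present.
- **Instability of linear programs (Theorem 4.2).** An LP with a nonzero feasible point and independent equations, written as an SDP, has arbitrarily small perturbations with the same feasible set whose SD equals the MSD of the LP.
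- **NP-hardness (Theorem 4.3)** of the largest SD over all feasible right-hand sides.

The closest nonlinear results concern scalar inequalities. Wang and Pang [20] treat convex quadratics, and Borwein, Li and Yao [2] treat convex polynomials. The recent preprint [8] obtains the tight exponent $p^{-N}$ for convex polynomials of degree $p$ in $N$ variables. Theorem 3.2 recovers this exponent in the diagonal case. For general polynomial matrix inequalities, the exponents in [5, 13] decay exponentially in $N+n$. Under concavity ours depends only on the smaller of the two numbers.

The upper bounds on the error combine the FRA of [3], Sturm's induction, and facial residual functions [14, 15]. The matching examples are modeled on the classical chains of inequalities in [2, 19]. The new point is that such a chain can be built along every FR sequence of every system.

Section 2 contains the notation and two local estimates. Section 3 treats polynomial systems over general cones and then matrix inequalities. Section 4 treats Shor relaxations, small perturbations and complexity.

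## 2 Notation and Preliminaries

We write $\mathbb S^n$ for the symmetric matrices of order $n$, with the trace inner product, and $\mathbb S^n_+$ for the positive semidefinite ones. For a subspace $V\subseteq\mathbb R^n$, let $\mathbb S(V)$ be the symmetric matrices with range in $V$, and let $\mathbb S_+(V):=\mathbb S(V)\cap\mathbb S^n_+$. A matrix $W$ is *positive semidefinite on $V$*, or *vanishes on $V$*, if the form $v^TWv$ has that property on $V$. In the first case, its *kernel on $V$* is $\{v\in V\mid v^TWv=0\}$. The faces of $\mathbb S^n_+\times\mathbb R^k_+$ are the sets $\mathbb S_+(V)\times\mathbb R^J_+$, where $\mathbb R^J_+$ consists of the nonnegative vectors supported in $J\subseteq\{1,\dots,k\}$.

Throughout, $\mathcal K$ is a *proper* cone in a Euclidean space $\mathcal V$: it is closed, convex, pointed and has nonempty interior. Let $\mathcal L$ be an affine space with $F:=\mathcal L\cap\mathcal K\ne\emptyset$, and let $\mathcal L^\perp$ be the set of vectors orthogonal to every point of $\mathcal L$. A *partial FR sequence* of length $d$ consists of exposing vectors $W_i$ and faces $\mathcal K_i$ such that

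$$\mathcal K_0=\mathcal K,\qquad W_i\in\mathcal L^\perp\cap(\mathcal K_{i-1}^*\setminus\mathcal K_{i-1}^\perp),\qquad \mathcal K_i=\mathcal K_{i-1}\cap W_i^\perp\qquad(i=1,\dots,d).$$

It is an *FR sequence* if $\mathcal L$ meets the relative interior $\operatorname{ri}\mathcal K_d$. The least and greatest lengths of FR sequences are $\mathrm{SD}(F)$ and $\mathrm{MSD}(F)$. These numbers depend on the pair $(\mathcal L,\mathcal K)$, and not only on the set $F$. We use the following standard facts [3, 7].

**Fact 2.1.** *Every partial FR sequence extends to an FR sequence, so its length is at most $\mathrm{MSD}(F)$. All its faces contain $F$, and its exposing vectors are linearly independent. The last face of an FR sequence is the smallest face containing $F$.*

A polynomial map $G:\mathbb R^N\to\mathcal V$ is *$\mathcal K$-concave* if

$$G(\lambda u+(1-\lambda)u')-\lambda G(u)-(1-\lambda)G(u')\in\mathcal K\tag{1}$$

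for all $u,u'$ and $\lambda\in[0,1]$. Its feasible set is $S(G):=\{u\mid G(u)\in\mathcal K\}$, which we always assume to be nonempty. An exponent $\gamma\in(0,1]$ is *admissible* for $G$ if

$$\operatorname{dist}(u,S(G))=O\big(\operatorname{dist}(G(u),\mathcal K)^\gamma\big)$$

on every bounded set. The supremum of the admissible exponents is denoted by $\gamma(G)$.

For $F=\mathcal L\cap\mathcal K$, admissibility and $\gamma(F)$ are defined by the bound

$$\operatorname{dist}(X,F)=O\big((\operatorname{dist}(X,\mathcal L)+\operatorname{dist}(X,\mathcal K))^\gamma\big).$$

Projecting onto $\mathcal L$ shows that this is the same as admissibility for an injective affine parametrization of $\mathcal L$.

We say that $\mathcal K$ has *facial order* $q\ge1$ if, for every face $\mathcal F$ and every $W\in\mathcal F^*$,

$$\operatorname{dist}(X,\mathcal F\cap W^\perp)=O\big((\operatorname{dist}(X,\mathcal F)+|\langle W,X\rangle|)^{1/q}\big)\tag{2}$$

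on bounded sets. This is a Hölder form of the one-step facial residual functions of [14].

**Lemma 2.1.** *The cone $\mathbb S^n_+\times\mathbb R^k_+$ has facial order $2$. Every proper semialgebraic cone has a finite facial order.*

*Proof.* Let $\mathcal F=\mathbb S_+(V)\times\mathbb R_+^J$ and $W=(M,y)\in\mathcal F^*$, and let $V'$ be the kernel of $M$ on $V$. Put $\varepsilon:=\operatorname{dist}(X,\mathcal F)+|\langle W,X\rangle|$. The point $(X',z)\in\mathcal F$ nearest to $X$ satisfies $\langle M,X'\rangle+\sum_{j\in J}y_jz_j=O(\varepsilon)$, and every term is nonnegative. Hence $z_j=O(\varepsilon)$ whenever $y_j>0$, and the diagonal block of $X'$ on $V\cap V'^\perp$ is $O(\varepsilon)$. By semidefiniteness, the off-diagonal block between this subspace and $V'$ is $O(\varepsilon^{1/2})$. Setting all these entries to zero proves (2).

Now let $\mathcal K$ be semialgebraic. Each face has the form $\mathcal F=\mathcal K\cap\ker\Pi$ for a linear map $\Pi:\mathcal V\to\mathcal V$. On the unit ball, consider

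$$f(X):=\operatorname{dist}(X,\mathcal F)+|\langle W,X\rangle|,\qquad g(X):=\operatorname{dist}(X,\mathcal F\cap W^\perp).$$

These continuous functions have the same zeros. Quantifier elimination, with $\Pi$ and $W$ as free variables, describes their graphs by polynomials of degree bounded independently of $\Pi$ and $W$. The effective Łojasiewicz inequality [1] gives $g^q=O(f)$, with $q$ depending only on that degree bound and on $\dim\mathcal V$. Homogeneity extends the estimate to every bounded set. □

The next estimate is known, see [8]. We include a proof for completeness.

**Lemma 2.2.** *Let $\varphi$ be a nonnegative convex polynomial of degree at most $p\ge1$ on an affine space, with zero set $\Theta\neq\emptyset$. Then $\Theta$ is affine, and $\operatorname{dist}(u,\Theta)=O(\varphi(u)^{1/p})$ on bounded sets.*

*Proof.* The set $\Theta$ is convex, and a polynomial that vanishes on a convex set vanishes on its affine hull. Thus $\Theta$ is affine, and we may assume $0\in\Theta$. For $\theta\in\Theta$ and $0<t<1$, convexity gives $\varphi((1-t)u+t(\theta/t))\le\varphi(u)$. Letting $t\to0$, and using both $\theta$ and $-\theta$, shows that $\varphi$ is invariant under translation by $\Theta$.

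It remains to consider $\psi(t):=\varphi(te)$ for unit vectors $e\perp\Theta$ in the domain. By compactness, $\psi(1)\ge c>0$ with $c$ independent of $e$. The function $\psi$ is nondecreasing on $[0,\infty)$. For $0<t\le1$, Lagrange interpolation at $0,t/p,\dots,t$ gives $\psi(1)\le C_p\,t^{-p}\psi(t)$, where $C_p$ depends only on $p$. For $t\ge1$ we have $\psi(t)\ge c$. The estimate follows. □

## 3 Maximum Singularity Degree for Convex Polynomial Systems

### 3.1 FRA for Convex Polynomial Systems

Let $G$ be a $\mathcal K$-concave polynomial map. We use the following form of the FRA of [3]. Start with $\mathcal K_0=\mathcal K$, and associate with each face $\mathcal K_i$ the set

$$\Omega_i:=\{u\mid G(u)\in\operatorname{span}\mathcal K_i\}.$$

The $i$-th step chooses $W_i\in\mathcal K_{i-1}^*\setminus\mathcal K_{i-1}^\perp$ such that

$$\varphi_i(u):=-\langle W_i,G(u)\rangle\ge0\quad\text{for all }u\in\Omega_{i-1},$$

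and sets $\mathcal K_i:=\mathcal K_{i-1}\cap W_i^\perp$. We call the result a *reduction sequence* for $G$. A sequence of length $s$ is *complete* if $G(\hat u)\in\operatorname{ri}\mathcal K_s$ for some $\hat u$. The least length of a complete sequence is $\mathrm{SD}(G)$.

Let $\Theta_i:=\{u\in\Omega_{i-1}\mid\varphi_i(u)=0\}$, and let $\Pi_i$ be the orthogonal projection onto $\mathcal K_i^\perp$.

**Lemma 3.1.** *Every reduction sequence has the following properties.*

1. *$G(S(G))\subseteq\mathcal K_i$, the function $\varphi_i$ is convex on $\Omega_{i-1}$, and $\Theta_i$ and $\Omega_i$ are affine. The map $\Pi_iG$ is affine on $\Theta_i$, and its zero set there is $\Omega_i$.*
2. *The sequence extends to a complete one.*

*Proof.* We use induction, starting from $\Omega_0=\mathbb R^N$. For $u,u'\in\Omega_{i-1}$, the vector (1) lies in $\mathcal K\cap\operatorname{span}\mathcal K_{i-1}=\mathcal K_{i-1}$. Hence $\varphi_i$ is convex on $\Omega_{i-1}$. If $u\in S(G)$, then $G(u)\in\mathcal K_{i-1}$, so $\varphi_i(u)\le0$. Thus $\varphi_i(u)=0$ and $G(u)\in\mathcal K_i$. In particular $\Theta_i$ is nonempty, and it is affine by Lemma 2.2.

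For $u,u'\in\Theta_i$, the vector (1) is also orthogonal to $W_i$, so it lies in $\mathcal K_i$. Therefore $\Pi_iG$ is affine on $\Theta_i$. The definitions give $\Omega_i\subseteq\Theta_i$, so $\Omega_i$ is the zero set of this affine map. This proves the first claim.

Suppose that a sequence of length $s$ is not complete. The set $G(\Omega_s)-\mathcal K_s$ is convex and disjoint from $\operatorname{ri}\mathcal K_s$. Separating these sets inside $\operatorname{span}\mathcal K_s$ gives a nonzero $W\in\operatorname{span}\mathcal K_s$ that is nonnegative on $\mathcal K_s$ and nonpositive on $G(\Omega_s)$. This is a further step. Each step lowers the dimension of the face, so the process terminates. □

The next lemma explains why the longest FR sequence appears. A reduction sequence for $G$ induces a partial FR sequence for any affine space in its range, but the induced sequence need not be short.

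**Lemma 3.2.** *Suppose that the range of $G$ contains an affine space $\mathcal L$ that meets $\mathcal K$. The faces of every reduction sequence for $G$ are the faces of a partial FR sequence for $\mathcal L\cap\mathcal K$. In particular, its length is at most $\mathrm{MSD}(\mathcal L\cap\mathcal K)$.*

*Proof.* Choose $\bar X\in\mathcal L\cap\mathcal K$. It belongs to $G(S(G))$, and hence to every $\mathcal K_i$. Put $E:=\operatorname{span}\mathcal K_{i-1}$. Since $\mathcal L\cap E\subseteq G(\Omega_{i-1})$, the functional $\langle W_i,\cdot\rangle$ is nonpositive on the affine space $\mathcal L\cap E$. It vanishes at $\bar X$, so it vanishes on all of $\mathcal L\cap E$.

As $\bar X\in\mathcal L\cap E$, we have $\operatorname{span}(\mathcal L\cap E)=(\operatorname{span}\mathcal L)\cap E$. Therefore $W_i\in\mathcal L^\perp+E^\perp$. Subtracting an element of $E^\perp$ gives a vector in $\mathcal L^\perp$ that agrees with $W_i$ on $\mathcal K_{i-1}$. □

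If $G$ is an affine parametrization of $\mathcal L$, then every FR sequence is a complete reduction sequence, with $\varphi_i=0$. Together with Lemma 3.2, this gives $\mathrm{SD}(G)=\mathrm{SD}(\mathcal L\cap\mathcal K)$.

### 3.2 An Error Bound

We say that step $i$ has *order* $q_i\ge1$ if, on bounded subsets of $\Omega_{i-1}$,

$$\operatorname{dist}(u,\Theta_i)+\operatorname{dist}(G(u),\mathcal K_i)=O\big(\operatorname{dist}(G(u),\mathcal K_{i-1})^{1/q_i}\big).\tag{3}$$

A step of order $q_i$ also has every larger order. The two terms in (3) reflect the curvature of $G$ and the curvature of $\mathcal K$. A step costs only the larger of the two losses, rather than their product.

**Lemma 3.3.**

1. *If $\mathcal K$ has facial order $q$ and $\varphi_i$ has degree at most $p$ on $\Omega_{i-1}$, then step $i$ has order $\max\{p,q\}$.*
2. *If the steps of a complete reduction sequence have orders $q_1,\dots,q_s$, then $1/(q_1\cdots q_s)$ is admissible for $G$.*

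*Proof.* For $u\in\Omega_{i-1}$ we have $0\le\varphi_i(u)\le\|W_i\|\operatorname{dist}(G(u),\mathcal K_{i-1})$. The first claim now follows from Lemma 2.2 and (2).

For the second claim, let $u$ range over a bounded set and put $\varepsilon_0:=\operatorname{dist}(G(u),\mathcal K)$. We may assume $\varepsilon_0\le1$. Set $\varepsilon_i:=\varepsilon_{i-1}^{1/q_i}$. We construct $u_i\in\Omega_i$ such that

$$\|u-u_i\|+\operatorname{dist}(G(u_i),\mathcal K_i)=O(\varepsilon_i).\tag{4}$$

All points in the construction stay in a bounded set, on which $G$ is Lipschitz.

Take $u_0=u$. Given $u_{i-1}$, the estimate (3) yields $\theta\in\Theta_i$ with $\|\theta-u_{i-1}\|=O(\varepsilon_i)$ and $\operatorname{dist}(G(\theta),\mathcal K_i)=O(\varepsilon_i)$. In particular, $\Pi_iG(\theta)=O(\varepsilon_i)$. By Lemma 3.1, the equation $\Pi_iG=0$ is a consistent linear system on $\Theta_i$ with solution set $\Omega_i$. Hence some $u_i\in\Omega_i$ lies within $O(\varepsilon_i)$ of $\theta$, and (4) follows.

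We finish with Robinson's argument [17]. Choose $\hat u$ and $\eta>0$ such that $\mathcal K_s$ contains the closed ball of radius $\eta$ about $G(\hat u)$ in $\operatorname{span}\mathcal K_s$. Put $\delta:=\operatorname{dist}(G(u_s),\mathcal K_s)$ and $\lambda:=\delta/(\delta+\eta)$. Since $(1-\lambda)\delta=\lambda\eta$, we have $(1-\lambda)G(u_s)+\lambda G(\hat u)\in\mathcal K_s$. By (1), the point $(1-\lambda)u_s+\lambda\hat u$ is feasible. Its distance from $u$ is $O(\varepsilon_s)$. □

For affine $G$, Lemmas 2.1 and 3.3 give Sturm's bound:

$$2^{-\mathrm{SD}(F)}\text{ is admissible for }F=\mathcal L\cap(\mathbb S^n_+\times\mathbb R^k_+).\tag{5}$$

### 3.3 The Worst-Case Exponent

Let $\mathcal G_p(\mathcal L)$ be the set of $\mathcal K$-concave polynomial maps of degree at most $p$, in any number of variables, whose range contains $\mathcal L$. It includes every such map that becomes an affine parametrization of $\mathcal L$ when some of its variables are fixed.

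**Theorem 3.1.** *Let $\mathcal K$ be a proper cone, let $F=\mathcal L\cap\mathcal K\neq\emptyset$, and put $d:=\mathrm{MSD}(F)$. For every even $p\ge2$,*

$$\max_{G\in\mathcal G_p(\mathcal L)}\mathrm{SD}(G)=d.$$

*If $\mathcal K$ has facial order $q\le p$, then also*

$$\min_{G\in\mathcal G_p(\mathcal L)}\gamma(G)=p^{-d}.$$

*In particular, the second identity holds for all even $p\ge2$ when $\mathcal K=\mathbb S^n_+\times\mathbb R^k_+$. For a semialgebraic $\mathcal K$, it holds for all even $p$ above a threshold independent of $\mathcal L$.*

*Proof.* Let $G\in\mathcal G_p(\mathcal L)$. By Lemmas 3.1 and 3.2, it has a complete reduction sequence of length at most $d$. If $q\le p$, every step has order $p$, so $p^{-d}$ is admissible by Lemma 3.3.

We now construct a map that attains both bounds. Take an FR sequence for $F$ of length $d$, with exposing vectors $W_i$ and faces $\mathcal K_i$. Choose $P_i\in\operatorname{ri}\mathcal K_i$ for $i=0,\dots,d$. Let $\ell(y)$ be an affine parametrization of $\mathcal L$, and fix $\bar y$ with $\bar X:=\ell(\bar y)\in F$. For any $t>0$, define

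$$G(y,x):=\ell(y)+t\sum_{i=1}^d\big(x_iP_i-x_i^{\,p}P_{i-1}\big).\tag{6}$$

As $p$ is even, $G\in\mathcal G_p(\mathcal L)$. The case $d=0$ is immediate, so assume $d\ge1$.

*The feasible set.* Suppose that $G(y,x)\in\mathcal K_{i-1}$ and $x_1=\dots=x_{i-1}=0$. The vector $W_i$ is orthogonal to $\mathcal L$ and to $P_i,\dots,P_d$. Therefore

$$0\le\langle W_i,G(y,x)\rangle=-t\,x_i^{\,p}\langle W_i,P_{i-1}\rangle.$$

Since $\langle W_i,P_{i-1}\rangle>0$, we get $x_i=0$ and $G(y,x)\in\mathcal K_i$. By induction, $S(G)=\ell^{-1}(F)\times\{0\}$.

*The exponent.* For small $\tau>0$, set $x_d:=\tau$ and $x_{i-1}:=x_i^{\,p}$ for $i=d,\dots,2$. The sum in (6) telescopes, and

$$G(\bar y,x)=\bar X+t\tau P_d-t\tau^{p^d}P_0.$$

This point is within $O(\tau^{p^d})$ of $\mathcal K$, while $(\bar y,x)$ is at distance at least $\tau$ from $S(G)$. No exponent larger than $p^{-d}$ is admissible.

*The singularity degree.* Consider any complete reduction sequence for $G$, with vectors $W_i'$, faces $\mathcal K_i'$ and length $s$. We claim that $\mathcal K_i'\supseteq\mathcal K_i$ for $i\le\min\{s,d\}$.

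Assume the claim for $i-1$, and let $e_i$ be the $i$-th unit vector. For every real $\xi$,

$$G(\bar y,\xi e_i)=\bar X+t(\xi P_i-\xi^pP_{i-1})\in\operatorname{span}\mathcal K_{i-1}\subseteq\operatorname{span}\mathcal K'_{i-1}.$$

The inner product of this vector with $W_i'$ is thus nonpositive for all $\xi$, and it is zero at $\xi=0$. Its derivative there must vanish, so $\langle W_i',P_i\rangle=0$. As $W_i'$ is nonnegative on $\mathcal K_i$ and $P_i\in\operatorname{ri}\mathcal K_i$, it vanishes on $\mathcal K_i$. This proves the claim.

By completeness, $\operatorname{ri}\mathcal K_s'$ contains a point of $G(S(G))=F\subseteq\mathcal K_d$. Hence $\mathcal K_s'\subseteq\mathcal K_d$. If $s<d$, the claim would give $\mathcal K_s\subseteq\mathcal K_d$, which is false. Thus $s\ge d$. □

The coefficient $t$ in (6) can be arbitrarily small. Thus even an LP, whose own exponent is one, has exponent $p^{-\mathrm{MSD}}$ after an arbitrarily weak convex coupling to new variables.

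### 3.4 Polynomial Matrix Inequalities

For the semidefinite cone, the degree of each diagonal entry needs to be counted only once.

**Theorem 3.2.** *Let $G:\mathbb R^N\to\mathbb S^n$ be an $\mathbb S^n_+$-concave polynomial map with $S(G)\ne\emptyset$. Let $p_1\ge\dots\ge p_n$ be the numbers $\max\{2,\deg G_{jj}\}$ in decreasing order. Let $\mathcal L$ be any affine space in the range of $G$ that meets $\mathbb S^n_+$, for example a single point, and put*

$$s:=\min\{N,\mathrm{MSD}(\mathcal L\cap\mathbb S^n_+)\}\le\min\{N,n\}.$$

*Then $1/(p_1\cdots p_s)$ is admissible for $G$. For all $N,n\ge1$ and all even $p_1\ge\dots\ge p_n\ge2$, some such $G$ has $\gamma(G)=1/(p_1\cdots p_{\min\{N,n\}})$.*

*Proof.* Permute the rows and columns so that $p_j=\max\{2,\deg G_{jj}\}$. Concavity gives $-\partial_h^2G(u)\succeq0$ for every direction $h$. Hence

$$|\partial_h^2G_{jl}|\le\max\{|\partial_h^2G_{jj}|,|\partial_h^2G_{ll}|\},$$

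and so $\deg G_{jl}\le\max\{p_j,p_l\}$. Call the position of the first nonzero entry of a vector its *leading index*. We have shown that

$$\deg(v^TGv)\le p_j\quad\text{if the leading index of }v\text{ is at least }j.\tag{7}$$

Take a complete reduction sequence, and write $\mathcal K_i=\mathbb S_+(V_i)$ and $E_i:=V_i^\perp$. Let $I_i$ be the set of leading indices of the nonzero vectors in $E_i$. Then $|I_i|=\dim E_i$, so $I_{i-1}\subsetneq I_i$. The indices $j_i:=\min(I_i\setminus I_{i-1})$ are therefore distinct.

We claim that step $i$ has order $p_{j_i}$. Replace $W_i$ by its orthogonal projection onto $\mathbb S(V_{i-1})$. This does not change $\varphi_i$ on $\Omega_{i-1}$, and it makes $W_i$ a sum of matrices $vv^T$ with $v\in E_i$. For $u\in\Omega_{i-1}$, the matrix $G(u)$ annihilates $E_{i-1}$. We may thus subtract elements of $E_{i-1}$ from $v$ without changing $v^TG(u)v$. By Gaussian elimination, $v$ becomes zero or acquires a leading index in $I_i\setminus I_{i-1}$. By (7), $\varphi_i$ has degree at most $p_{j_i}$ on $\Omega_{i-1}$. The claim follows from Lemmas 2.1 and 3.3.

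A step with $\Omega_i=\Omega_{i-1}$ has order one. Indeed, in that case $\Theta_i=\Omega_{i-1}$, and $G(u)\in\mathbb S(V_i)$ for $u\in\Omega_{i-1}$. The projection of $G(u)$ onto $\mathbb S^n_+$ then lies in $\mathcal K_i$, so $\operatorname{dist}(G(u),\mathcal K_i)\le\operatorname{dist}(G(u),\mathcal K_{i-1})$.

Every other step lowers the dimension of $\Omega_i$. Together with Lemma 3.2, this shows that there are at most $s$ such steps. Since the $j_i$ are distinct, the product of their orders is at most $p_1\cdots p_s$. Lemma 3.3 gives the error bound.

For sharpness, put $\nu:=\min\{N,n\}$ and let $G$ be diagonal, with entries

$$-u_1^{p_1},\qquad u_{j-1}-u_j^{p_j}\quad(2\le j\le \nu),\qquad 1-u_1^{p_j}\quad(j>\nu).$$

Feasibility forces $u_1=\dots=u_\nu=0$. For small $\tau>0$, the point with $u_\nu=\tau$ and $u_{j-1}=u_j^{p_j}$ for $j=\nu,\dots,2$ has residual $\tau^{p_1\cdots p_\nu}$. □

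## 4 Maximum Singularity Degree for Semidefinite Programming

### 4.1 Shor Relaxations with Fixed Hessians

Fix $A_1,\dots,A_m\in\mathbb S^n$ and $0\le k\le m$. Consider the quadratic constraints

$$x^TA_jx+2a_j^Tx\le b_j\quad(j\le k),\qquad x^TA_jx+2a_j^Tx=b_j\quad(j>k).\tag{8}$$

No convexity is assumed. We use slack variables $z\in\mathbb R^k$, with the convention $z_j=0$ for $j>k$. The *Shor relaxation* $F(a,b)$ is the following system over $\mathbb S^{n+1}_+\times\mathbb R^k_+$:

$$\begin{bmatrix}1&x^T\\x&X\end{bmatrix}\succeq0,\qquad z\ge0,\qquad\langle A_j,X\rangle+2a_j^Tx+z_j=b_j\quad(j=1,\dots,m).$$

Let $\mathcal A(X,z):=(\langle A_j,X\rangle+z_j)_{j=1}^m$. The *Hessian system* is

$$H:=\{(X,z)\in\mathbb S^n_+\times\mathbb R^k_+\mid\mathcal A(X,z)=0\}.$$

Call an FR step a *matrix step* if it shrinks the semidefinite factor of the face. Let $\mu$ be the largest number of matrix steps in an FR sequence for $H$. If $k=0$, then $\mu=\mathrm{MSD}(H)$.

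We first bound the number of matrix steps. The lemma allows a border of any width, which is needed in Section 4.4.

**Lemma 4.1.** *Let $\bar U\in\mathbb S^r_+$ and $B_j\in\mathbb R^{n\times r}$, and suppose that the system*

$$\begin{bmatrix}U&C^T\\C&X\end{bmatrix}\succeq0,\quad z\ge0,\quad U=\bar U,\quad\langle A_j,X\rangle+\langle B_j,C\rangle+z_j=b_j\quad(j=1,\dots,m)\tag{9}$$

*is feasible. Any sequence of FR steps for (9) that starts from the face $\mathbb S_+(\operatorname{Im}\bar U\times\mathbb R^n)\times\mathbb R^k_+$ contains at most $\mu$ matrix steps.*

*Proof.* Write the faces as $\mathbb S_+(\hat V_i)\times\mathbb R_+^{J_i}$, and put $V_i:=\{v\mid(0,v)\in\hat V_i\}$. Each $\hat V_i$ contains the range of a feasible matrix, so its projection onto the first $r$ coordinates is $\operatorname{Im}\bar U$. Therefore

$$\dim\hat V_i=\operatorname{rank}\bar U+\dim V_i,$$

and $V_i$ shrinks exactly when $\hat V_i$ does.

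For some $y\in\mathbb R^m$, the $i$-th exposing vector has lower right block $\sum_jy_jA_j$ and slack part $(y_1,\dots,y_k)$. This pair is $\mathcal A^*(y)$. The block is positive semidefinite on $V_{i-1}$, with kernel $V_i$. Hence the faces $\mathbb S_+(V_i)\times\mathbb R_+^{J_i}$ form a partial FR sequence for $H$ with the same number of matrix steps. □

**Theorem 4.1.** *Fix $A_1,\dots,A_m$ and $k$.*

1. *For all $(a,b)$ with $F(a,b)\ne\emptyset$, the exponent $2^{-\mu}$ is admissible for $F(a,b)$.*
2. *There are linear terms $a$ such that, for every $t>0$, the system $F(ta,0)$ has the same solutions as $F(0,0)$ and satisfies $\gamma(F(ta,0))=2^{-\mu}$.*

*If $k=0$, then over all feasible choices of $(a,b)$,*

$$\max_{a,b}\mathrm{SD}(F(a,b))=\mathrm{MSD}(H),\qquad\min_{a,b}\gamma(F(a,b))=2^{-\mathrm{MSD}(H)}.$$

*Proof.* Take an FR sequence for $F(a,b)$ and regard it as a reduction sequence for an affine parametrization. Then $\varphi_i=0$ for all $i$. By Lemma 4.1, there are at most $\mu$ matrix steps, and each has order two.

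In any other step, the matrix part of the exposing vector vanishes on the current subspace. Points of the affine space that lie in the span of the current face then satisfy $\sum_{j\in J_{i-1}}y_jz_j=0$, where these $y_j$ are nonnegative. If such a point is within $\varepsilon$ of the face, then $z_j\ge-\varepsilon$ for all $j$. Hence $z_j=O(\varepsilon)$ whenever $y_j>0$, so the step has order one. Lemma 3.3 proves the first claim.

For the second claim, we may assume $\mu\ge1$. Take an FR sequence for $H$ with exposing vectors $W_i$, faces $\mathcal K_i=\mathbb S_+(V_i)\times\mathbb R_+^{J_i}$, and matrix steps $i_1<\dots<i_\mu$. Put $i_0:=0$. For $l=0,\dots,\mu$, let $P_l\in\mathcal K_{i_l}$ be the pair formed by the orthogonal projector onto $V_{i_l}$ and the indicator vector of $J_{i_l}$. Choose unit vectors

$$v_l\in V_{i_{l-1}}\cap V_{i_l}^\perp\qquad(l=1,\dots,\mu).$$

They are mutually orthogonal. Define a linear map $\Lambda$, and then the vectors $a_j$, by

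$$\Lambda(x):=\sum_{l=1}^{\mu-1}(v_l^Tx)P_l,\qquad(2a_j^Tx)_{j=1}^m:=-\mathcal A(\Lambda(x)).$$

For $t\ge0$, the system $F(ta,0)$ reads

$$X\succeq xx^T,\qquad z\ge0,\qquad\mathcal A\big((X,z)-t\Lambda(x)\big)=0.\tag{10}$$

Let $(x,X,z)$ solve (10), and suppose that $(X,z)\in\mathcal K_{i-1}$. Then $x\in\operatorname{Im}X\subseteq V_{i-1}$, so $v_l^Tx=0$ whenever $i_l<i$. Hence $\Lambda(x)\in\operatorname{span}\mathcal K_i$. Since $W_i\in\operatorname{Im}\mathcal A^*$, we obtain

$$\langle W_i,(X,z)\rangle=t\langle W_i,\Lambda(x)\rangle=0.$$

Thus $(X,z)\in\mathcal K_i$. By induction, every solution has $v_l^Tx=0$ for all $l$, and therefore $\Lambda(x)=0$. The solution set is independent of $t$.

Fix $t>0$. For small $\tau>0$, set $\xi_\mu:=\tau$ and $\xi_{l-1}:=\mu\xi_l^2/t$ for $l=\mu,\dots,1$. Define

$$x:=\sum_{l=1}^\mu\xi_lv_l,\qquad(X,z):=t\sum_{l=0}^{\mu-1}\xi_lP_l.\tag{11}$$

Then $z\ge0$. Since $v_l\in V_{i_{l-1}}$, the Cauchy–Schwarz inequality gives

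$$X\succeq\mu\sum_{l=1}^\mu\xi_l^2v_lv_l^T\succeq xx^T.$$

The residual of the equation in (10) is $t\xi_0\mathcal A(P_0)=O(\tau^{2^\mu})$. On the other hand, $v_\mu^Tx=\tau$, so the distance to the solution set is at least $\tau$. This proves the second claim.

If $k=0$, Lemma 4.1 gives $\mathrm{SD}(F(a,b))\le\mu$ for all feasible data. The second claim and (5) give $\mathrm{SD}(F(ta,0))\ge\mu$. □

### 4.2 Examples and Consequences

**Example 4.1.** Let the unknown be a matrix $Z\in\mathbb R^{\alpha\times\beta}$. Consider equations whose quadratic parts are the entries of $ZZ^T$ and $Z^TZ$, with arbitrary linear and constant terms. The Hessians span the matrices $M\otimes I_\beta+I_\alpha\otimes M'$ with $M\in\mathbb S^\alpha$ and $M'\in\mathbb S^\beta$.

Suppose such a matrix is positive semidefinite on $V'\otimes V''$. Its kernel there is either zero or the tensor product of the lowest eigenspaces of the compressions of $M$ and $M'$. Every FR step except the last therefore lowers $\dim V'+\dim V''$, and this sum can be lowered by one at a time until it equals two. Hence $\mathrm{MSD}(H)=\alpha+\beta-1$. The worst exponent is exactly $2^{-(\alpha+\beta-1)}$, although the relaxation has order $\alpha\beta+1$. The polyhedral analogue of this count is [9, Lemma 3.3].

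For convex inequalities, Theorem 4.1 also determines the worst exponent of the original system.

**Corollary 4.1.** *Suppose that $k=m$ and every $A_j$ is positive semidefinite. Then $\mu$ is the largest number of strict inclusions in a chain*

$$\mathbb R^n\supsetneq\ker A_{j_1}\supsetneq\ker A_{j_1}\cap\ker A_{j_2}\supsetneq\cdots.\tag{12}$$

*Over all $(a,b)$ for which (8) is feasible, the worst exponent of (8) is $2^{-\mu}$.*

*Proof.* Suppose that an FR sequence for $H$ has reached $\mathbb S_+(V)\times\mathbb R^J_+$, and that $V\subseteq\ker A_j$ for all $j\notin J$. This holds initially. The next exposing vector $\mathcal A^*(y)$ has $y_j\ge0$ for $j\in J$. The step removes $T:=\{j\in J\mid y_j>0\}$ from $J$ and intersects $V$ with $\ker A_j$ for all $j\in T$. So the stated property persists.

At each matrix step, choose $j\in T$ with $V\not\subseteq\ker A_j$. These indices give a chain (12). Conversely, any chain (12) gives matrix steps with $y=e_{j_1},e_{j_2},\dots$. This proves the formula for $\mu$.

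Since $A_j\succeq0$, the condition $X\succeq xx^T$ implies $x^TA_jx\le\langle A_j,X\rangle$. Thus the solution set of (8) is the projection of $F(a,b)$ onto $x$. A point that violates (8) by $\varepsilon$ lifts, with $X=xx^T$ and suitable $z\ge0$, to a point with residual $O(\varepsilon)$. Hence $2^{-\mu}$ is admissible. For $\mu\ge1$ and the data in Theorem 4.1(2), the vector $x$ in (11) violates (8) by $O(\tau^{2^\mu})$ and is at distance at least $\tau$ from every solution. □

The same number determines the worst-case speed of alternating projections. The upper estimate below is the argument of [6], with $\mu$ in place of SD.

**Corollary 4.2.** *Let $\mu\ge1$, write $F(a,b)=\mathcal L\cap\mathcal K$, and fix a feasible point. Let $\Delta_h$ be the largest distance to $F(a,b)$ after $h$ rounds of alternating projections, over all starting points in $\mathcal L$ within distance one of that point. Then*

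$$\Delta_h=O\big(h^{-1/(2^{\mu+1}-2)}\big).$$

*For the systems in Theorem 4.1(2) and the feasible point $(x,X,z)=0$, this order is exact.*

*Proof.* Let $Y_{h+1}$ be obtained by projecting $Y_h$ onto $\mathcal K$ and then onto $\mathcal L$. The iterates stay in the given ball. Their distances $\delta_h$ to the feasible set satisfy

$$\delta_{h+1}^2\le\delta_h^2-\operatorname{dist}(Y_h,\mathcal K)^2\le\delta_h^2-c\,\delta_h^{2^{\mu+1}}$$

for some $c>0$, by Theorem 4.1(1). This recursion gives the upper estimate.

Each round is a gradient step of unit size for the function $\frac12\operatorname{dist}(\cdot,\mathcal K)^2$ on $\mathcal L$, whose gradient is $1$-Lipschitz. Hence $\sum_h\|Y_{h+1}-Y_h\|^2\le\operatorname{dist}(Y_0,\mathcal K)^2$, and so

$$\|Y_h-Y_0\|\le\sqrt h\,\operatorname{dist}(Y_0,\mathcal K).$$

Let $Y_0$ be the projection onto $\mathcal L$ of the point given by (11). Then $\delta_h\ge\tau-C(1+\sqrt h)\tau^{2^\mu}$ for a constant $C$. Taking $\tau=c'h^{-1/(2^{\mu+1}-2)}$ with a small constant $c'>0$ gives $\delta_h\ge\tau/2$. □

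### 4.3 Small Perturbations and Implicit Problem Singularity

We now perturb an SDP without adding variables. Let

$$F=\{X\in\mathbb S^n_+\mid\langle A_j,X\rangle=b_j,\ j=1,\dots,m\},$$

where the $A_j$ are linearly independent. Fix $\bar X\in\operatorname{ri}F$ and put $R:=\operatorname{Im}\bar X$. The *implicit problem singularity* of [12] is

$$\mathrm{IPS}(F)=\dim\Big\{y\in\mathbb R^m\;\Big|\;\sum_jy_jA_j\text{ vanishes on }R\Big\}.$$

Fact 2.1 gives $\mathrm{MSD}(F)\le\mathrm{IPS}(F)$. Equality holds for LP by [9, Corollary 4.2]. It therefore holds for every SDP with diagonal data, whose exposing vectors are those of the corresponding LP.

**Theorem 4.2.** *Suppose that $\bar X\ne0$ and $\mathrm{MSD}(F)=\mathrm{IPS}(F)=d$.*

1. *Every system with data sufficiently close to $(A_j,b_j)$ and a solution sufficiently close to $\bar X$ has singularity degree at most $d$.*
2. *There are arbitrarily small perturbations of the $A_j$ that leave the solution set unchanged and give singularity degree $d$ and exponent exactly $2^{-d}$.*

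*Proof.* Let $A_j'$ be perturbed data with a solution $X'$ near $\bar X$. Let $P'$ be the spectral projector for the $\dim R$ largest eigenvalues of $X'$. It is close to the projector onto $R$, and its range lies in $\operatorname{Im}X'$. The coefficient vectors of the exposing vectors in any FR sequence are linearly independent and lie in the kernel of

$$y\mapsto P'\Big(\sum_jy_jA_j'\Big)P'.$$

By lower semicontinuity of rank, this kernel has dimension at most $d$. This proves the first claim.

For the second claim, assume $d\ge1$, since otherwise no perturbation is needed. Take a longest FR sequence, with subspaces $\mathbb R^n=V_0\supsetneq\dots\supsetneq V_d=R$. After an invertible recombination of the equations, we may assume that its exposing vectors are $A_1,\dots,A_d$ and that $b_1=\dots=b_d=0$. Since $\mathrm{IPS}(F)=d$, the functionals defined by $A_{d+1},\dots,A_m$ are linearly independent on $\mathbb S(R)$.

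Choose unit vectors $w\in R$ and $v_i\in V_{i-1}\cap V_i^\perp$. Set

$$A'_{i+1}:=A_{i+1}+t(v_iw^T+wv_i^T)\qquad(i=1,\dots,d-1),$$

and leave the other data unchanged. The form of $A_{i+1}$ on $V_i$ does not change. Hence the same faces form an FR sequence, and the solution set is still $F$. For all small $t\ne0$, the numbers

$$c_i:=v_i^TA'_{i+1}w=v_i^TA_{i+1}w+t\qquad(i=1,\dots,d-1)$$

are nonzero. Fix such a $t$.

Choose $\kappa>0$ with $\frac12\bar X\succeq(d/\kappa)ww^T$, and define

$$D(\xi):=\sum_{i=1}^d\big(\xi_i(v_iw^T+wv_i^T)+\kappa\xi_i^2v_iv_i^T\big).$$

Completing squares shows that $\frac12\bar X+D(\xi)\succeq0$ for all $\xi$. The matrix $A_j'$ is positive semidefinite on $V_{j-1}$ with kernel $V_j$. Thus $\omega_j:=v_j^TA_j'v_j>0$ and $\langle A_1',D(\xi)\rangle=\kappa\omega_1\xi_1^2$. For $2\le j\le d$,

$$\langle A_j',D(\xi)\rangle=\kappa\omega_j\xi_j^2+2c_{j-1}\xi_{j-1}+O\big(\xi_{j-1}^2+|\xi_1|+\dots+|\xi_{j-2}|\big),\tag{13}$$

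where the remainder depends only on $\xi_1,\dots,\xi_{j-1}$.

Let $|\xi_1|=\varepsilon^{1/2}$, and choose the sign of each $\xi_i$ with $i<d$ so that $c_i\xi_i<0$. For small $\varepsilon$, we can successively choose $\xi_2,\dots,\xi_d$ to make (13) vanish. At each stage the negative term $2c_{j-1}\xi_{j-1}$ dominates the remainder, so $|\xi_j|$ has exact order $\varepsilon^{2^{-j}}$.

Finally, choose $E\in\mathbb S(R)$ with $\|E\|=O(\|D(\xi)\|)$ such that $X:=\bar X+D(\xi)+E$ satisfies the last $m-d$ equations. This correction does not affect the first $d$ equations. For small $\varepsilon$ we have $\frac12\bar X+E\succeq0$, and hence $X\succeq0$. Only the first equation is violated, and its residual is $O(\varepsilon)$. However, $\operatorname{dist}(X,F)\ge|v_d^TXw|=|\xi_d|$.

The exponent is therefore at most $2^{-d}$, while the singularity degree is at most $d$. By (5), both bounds are equalities. □

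The hypothesis $\mathrm{MSD}(F)=\mathrm{IPS}(F)$ cannot simply be dropped. If the equations prescribe every entry of a rank-one positive semidefinite matrix, then the MSD is $n-1$, but every nearby feasible system has singularity degree at most one.

### 4.4 NP-hardness

The linear terms of a Shor relaxation can be stored in the right-hand side of a larger SDP. This gives a hardness result for the ordinary singularity degree.

**WORST-CASE SINGULARITY DEGREE (WSD)**

INSTANCE: A rational linear map $\mathcal B:\mathbb S^n\to\mathbb R^m$ and a positive integer $d$.

QUESTION: Is there a vector $b$ for which $\{Y\succeq0\mid\mathcal B(Y)=b\}$ is nonempty and has singularity degree at least $d$?

The *Grundy domination number* of a graph is the greatest length of a vertex sequence in which each closed neighborhood contains a vertex outside all the earlier ones. Deciding whether this number is at least a given integer is NP-complete [4].

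**Theorem 4.3.** *WSD is NP-hard.*

*Proof.* Take a graph with Grundy domination number $g$. Form three disjoint copies, and label their vertices $1,\dots,n$. Let $k=m=n$, and let $A_j$ be the diagonal indicator matrix of the closed neighborhood of $j$. By (12), $\mu=3g$.

Put $r:=n^2+1$. Index the columns of $C\in\mathbb R^{n\times r}$ by $0$ and the pairs $(j,l)\in\{1,\dots,n\}^2$. Consider (9) with

$$\langle B_j,C\rangle:=2\sum_{l=1}^nC_{l,(j,l)}.$$

Its right-hand side is $(\bar U,b)$, and its constraint map can be written down in polynomial time. Let $\sigma$ be its largest singularity degree over all feasible right-hand sides. We claim that

$$\mu\le\sigma\le\mu+2.\tag{14}$$

For the upper bound, fix a feasible right-hand side. At most one FR step, given by the projector onto $\ker\bar U$, reaches the starting face of Lemma 4.1. Continue to an FR sequence. The continuation has at most $\mu$ matrix steps.

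Any other step of the continuation, unless it is the last, can be merged with its successor. Indeed, let $W$ and $W'$ be their exposing vectors. The matrix part of $W$ vanishes on the current subspace, and its slack part is positive on the coordinates it removes. So $\lambda W+W'$ performs both steps when $\lambda$ is large. After all such mergers, at most $\mu+2$ steps remain in total.

For the lower bound, take the linear terms $a_j$ of Theorem 4.1(2), with $t=1$. Let $\alpha\in\mathbb R^r$ have entries $\alpha_0=1$ and $\alpha_{(j,l)}=(a_j)_l$. Choose $\bar U=\alpha\alpha^T$ and $b=0$. The block matrix in (9) is then positive semidefinite exactly when $C=x\alpha^T$ and $X\succeq xx^T$ for some $x$. In that case $\langle B_j,C\rangle=2a_j^Tx$.

Thus the solution set is an injective linear image of $F(a,0)$. The images of the points (11) show that its exponent is at most $2^{-\mu}$. By (5), its singularity degree is at least $\mu$. This proves (14).

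Place $z$ on the diagonal of an additional block of the matrix variable. The resulting data are block diagonal, and the lengths of FR sequences do not change, so we obtain an instance of WSD. For every positive integer $h$, (14) shows that $\sigma\ge3h$ if and only if $g\ge h$. □
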